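# REORDERABLE VALUE NETWORKS ARE APPROXIMATELY COMPOSITE KERNEL MACHINES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The masks of a deep gated network can be applied in any order, and experiments have found that the order hardly affects accuracy. The existing explanation is that, at infinite width, the network computes with a product of layer-wise kernels. We prove a converse at finite width. Suppose that networks of depth $d$ and width $W$, in $m=\lceil\log_2 d\rceil$ prescribed orders, approximate the same unit-norm function of the masks, with distance measured between neural path values. Then this function is approximated by a kernel machine built from $(2mW/\delta)^{O(m)}$ products of complex rank-one layer-wise kernels. Its squared error is at most $\delta$ plus the sum of the squared errors of the networks. With only one order, the number of products needed can be exponential in $d$. For independent layers the same statement holds for excess risk under the square loss. The exponent is optimal up to a constant factor, and the errors do add up in the worst case.

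## 1 INTRODUCTION

Depth is usually understood as hierarchy: each layer builds on what the previous one has computed. On this view, the order of the layers is part of what a network knows.

The kernel view is different. Jacot et al. (2018) and Arora et al. (2019) described very wide networks by their neural tangent kernel. Lakshminarayanan and Singh (2020) separated a ReLU network into a *feature network*, which produces gates, and a *value network*, which uses them as masks. At infinite width, the tangent kernel of the value network is proportional to the *neural path kernel* (NPK). The paper *Deep learning is composite kernel learning* (henceforth DLCKL) continued as follows.

**Step 1:** The NPK is a product of base kernels, one for each layer. With skip connections it is a sum of such products.

**Step 2:** Products do not depend on the order of their factors, so the masks should be permutable.

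**Step 3:** In experiments, finite value networks retrained with permuted masks keep their accuracy.

This argument goes from a composite kernel to order invariance. For the experiment to be evidence that a *finite* network is a composite kernel machine, the reverse implication is needed. It is not obvious. The network is retrained for each order, and it might find a different, truly deep computation each time. The implication must also be quantitative, since every network of width $W$ and depth $d$ is trivially a sum over $W^{d-1}$ hidden paths.

### 1.1 CONTRIBUTIONS IN THIS WORK

We take the gates as given, whether random or learnt, and prove the reverse implication.

• **Reordering removes depth (Theorem 5.1).** Suppose that the neural path value can be reproduced at width $W$ in $m=\lceil\log_2d\rceil$ prescribed orders. Then $W^{4m}/(4\delta^2)$ products of complex linear functions of the gates, rounded up, approximate it to relative squared error $\delta$. If it is reproduced only approximately, $(2mW/\delta)^{O(m)}$ products suffice and the squared errors add. Neither bound involves the number of gates per layer.

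• **Consequences (Corollaries 5.1 and 5.2).**

1. If the layers are independent, or satisfy a norm equivalence that weakens independence, the result transfers to excess risk under the square loss.

2. Approximation in these $m$ orders implies approximation in all $(d-1)!$ orders, with the errors summed and at quasi-polynomial width.

• **Limits (Section 6).** The exponent $\log d$ cannot be lowered by more than a constant factor, and the sum of errors cannot be reduced. The risk statement fails for arbitrarily dependent layers. Complex base kernels are needed to keep the kernel norm small.

**Message:** When networks are compared as functions of their masks, the permutation experiment characterises composite kernel machines, up to quasi-polynomial factors in size and a logarithmic factor in error. The base kernels depend on the target, as in multiple kernel learning. The result concerns representation and makes no claim about gradient descent.

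**Organisation:** Section 2 describes permuted value networks, and Section 3 defines composite kernel machines. Section 4 states the lemmas behind the main result, which is in Section 5. Section 6 contains examples. The longer proofs are in the Appendix.

## 2 ARCHITECTURE: VALUE NETWORKS WITH PERMUTED GATES

Let $d\ge2$. For an input $x$, the feature network produces gates $g_l(x)\in[0,1]^w$, $l=1,\dots,d-1$. Layer $0$ is the input $g_0(x)$ of the value network. It equals $x$ in the 'standard' mode and $1$ in the 'all-ones' mode.

**Definition 2.1** (Value Network). *An order is a permutation $\pi$ of $\{1,\dots,d-1\}$. A value network of order $\pi$ and width $W$ computes*
$$f(g_0,\dots,g_{d-1})=\Theta_dD_{d-1}\Theta_{d-1}\cdots D_1\Theta_1g_0\in\mathbb R .$$
*The $\Theta_k$ are real matrices. Each $D_k$ is diagonal of size at most $W$, and each of its diagonal entries is a fixed coordinate of $g_{\pi(k)}$. Coordinates may be repeated.*

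The fully connected experiments of DLCKL have $W=w$ and use each gate once.

**Definition 2.2** (Separating Orders). *A cut is a subset of $\{0,\dots,d-1\}$. The order $\pi$ exposes the cuts $\{0,\pi(1),\dots,\pi(k)\}$, $0\le k\le d-1$. Orders $\pi_1,\dots,\pi_m$ are separating if they expose cuts $S_1,\dots,S_m$, respectively, such that every two layers lie on opposite sides of some $S_j$.*

Separating orders exist with $m=\lceil\log_2d\rceil$. Let $S_j$ contain the layers whose $j$-th binary digit is $0$, and let $\pi_j$ apply their gates first. We call these $S_j$ the *binary cuts*.

## 3 NEURAL PATH VALUES AND COMPOSITE KERNEL MACHINES

A value network is linear in each $g_l$. It is therefore an element of $\mathcal F=\mathcal H_0\otimes\dots\otimes\mathcal H_{d-1}$, where $\mathcal H_l$ is the space of complex linear forms in $g_l$. Its coefficients are the *neural path value* (NPV), summed over paths that use the same gates. Inner products are conjugate-linear in their first argument.

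**Definition 3.1** (Layer-wise Norm). *Choose an inner product on the real forms of each layer and extend it to $\mathcal H_l$. The resulting tensor product norm $\|\cdot\|$ on $\mathcal F$ is called layer-wise.*

Two choices are natural.

1. The *Euclidean* norm of the NPV. For any gates it satisfies $|f(x)|^2\le\|f\|^2H(x,x)$, where $H(x,x')=\prod_l\langle g_l(x),g_l(x')\rangle$ is the NPK.

2. The *shuffled* norm $\|f\|^2=\mathbb E|f(g_0(x_0),\dots,g_{d-1}(x_{d-1}))|^2$, where the $x_l$ are independent inputs with finite second moment. Forms that vanish almost surely are identified with zero. If $g_0(x),\dots,g_{d-1}(x)$ are independent, this is the $L^2$ norm on the data.

Write $\operatorname{rank}_Sf$ for the rank of $f$ as a matrix whose rows are indexed by the layers in $S$ and whose columns are indexed by the rest.

**Proposition 3.1.** *If $f$ has order $\pi$ and width $W$, then $\operatorname{rank}_Sf\le W$ for every cut $S$ exposed by $\pi$.*

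Indeed, splitting the matrix product after $D_k$ (after $\Theta_1$ if $k=0$) expresses $f$ as a sum of at most $W$ terms. Each is a function of the layers in $S$ times a function of the rest.

**Definition 3.2** (Machine). *A product unit is a function $U=\prod_lu_l(g_l)$ with $u_l\in\mathcal H_l$ of norm one. A $(K,A)$-machine is a sum $F=\sum_{k=1}^Ka_kU_k$ of product units with $\sum_k|a_k|\le A$. Its real prediction is $\operatorname{Re}F$.*

**Definition 3.3** (Composite Kernel). *A base kernel of layer $l$ is a convex combination of kernels $u(g_l)\overline{u(g_l')}$ with $\|u\|=1$. A composite kernel is a convex combination of products of base kernels, one from each layer.*

For the Euclidean norm, the NPK is proportional to the composite kernel that weights all coordinate forms equally.

**Proposition 3.2.** *$F$ has norm at most $A$ in the reproducing kernel Hilbert space of some composite kernel if and only if $F$ is a $(K,A)$-machine for some $K$.*

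This is the usual $\ell_1$ description of multiple kernel learning (Bach et al., 2004). A composite kernel expands as $\sum_k\theta_kU_k(g)\overline{U_k(g')}$ with $\theta$ a probability vector. Its ball of radius $A$ is $\{\sum_kb_k\sqrt{\theta_k}U_k:\|b\|_2\le A\}$. Cauchy–Schwarz gives one direction, and $\theta_k\propto|a_k|$ gives the other.

**Proposition 3.3.** *If $F$ is a $(K,A)$-machine, then $\operatorname{Re}F$ is computed in every order by a value network of width $2Kw$.*

To see this, store the $K$ running products as $2K$ real numbers, and copy each onto all $w$ gates of the next layer. The following weight matrix forms the updated products.

## 4 SPLITTING MANY GROUPS OF LAYERS AT ONCE

We start with all the layers in one group and split the groups along $S_1,\dots,S_m$. Splitting the groups one at a time would cost a factor for each of the $d-1$ splits. We instead pay once for each cut, however many groups it splits. This needs a suitable norm.

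Consider tensors in a product of $b$ finite-dimensional Hilbert spaces, called *parties*, with fixed orthonormal bases. The injective norm $\|T\|_{\rm inj}$ is the maximum of $|\langle u_1\otimes\dots\otimes u_b,T\rangle|$ over unit vectors. The Kronecker product $T\boxtimes T'$ is $T\otimes T'$ with corresponding parties merged, so it again has $b$ parties.

**Definition 4.1** (Quartic Norm). *Let $\mathcal M$ be the convex hull of the operators $M_1\otimes\dots\otimes M_b$ with $M_l\succeq0$ and $\|M_l\|_F\le1$. Define*
$$N(T)^2=\max_{\sigma\in\mathcal M}\langle T,\sigma T\rangle,\qquad N^*(T)=\max_{N(X)\le1}|\langle X,T\rangle| .$$
*For a partition $P$ of the layers, $N_P$, $N_P^*$ and $\mathcal M_P$ take the groups of $P$ as the parties.*

We always have $N(T)\le\|T\|$. With a single party, $N=N^*=\|\cdot\|$.

**Lemma 4.1** (Kronecker Products). $N(T\boxtimes T')\le N(T)N(T')$.

The injective norm does not have this property (Werner and Holevo, 2002), which is why we use $N$.

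**Lemma 4.2** (One Cut). *Let $P'$ be obtained by splitting every group of $P$ along the cut $S$.*

*(a) If $\operatorname{rank}_ST\le W$, then $N^*_{P'}(T)\le W\,N_P^*(T)$.*

*(b) Let $\operatorname{rank}_SY\le W$ and $\|Y\|\le1$. For every integer $q\ge1$ there is $Y'$ with $N^*_{P'}(Y')\le(q+1)2^q$ such that, for all $T$ and $T'$,*
$$\|T-Y'\|^2\le\|T-Y\|^2+\|T-T'\|^2+2(q+2)^2W^{3/2}2^{-q}N_P^*(T').$$

Part (b) merges an approximation $T'$ that is simple for $P$ with an approximation $Y$ that is simple for $S$. The result is simple for both, and the squared errors add.

**Lemma 4.3** (Rounding). *Take the single layers as parties and let $N^*(T')\le R$. For every $T$, every $A>0$ and every integer $K\ge1$, some $(K,A)$-machine $F$ satisfies*
$$\|T-F\|^2\le\Big(\|T-T'\|+\frac{R^2}{4A}\Big)^2+\frac{A^2}{K}.$$

## 5 MAIN THEORETICAL RESULT

**Theorem 5.1.** *There is an absolute constant $C$ with the following property. Fix a layer-wise norm, a function $f\in\mathcal F$ with $\|f\|\le1$, and $\delta\in(0,1]$. Let $f_1,\dots,f_m$ be value networks of width $W$ whose orders are separating.*

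*(i) There is a $(K,A)$-machine $F$ with*
$$K,\,A\le\Big(\frac{2mW}{\delta}\Big)^{Cm}\qquad\text{and}\qquad\|f-F\|^2\le\sum_{j=1}^m\|f-f_j\|^2+\delta .$$

*(ii) If $f_1=\dots=f_m=f$, there is a $(K,A)$-machine $F$ with $\|f-F\|^2\le\delta$ and*
$$K=\Big\lceil\frac{W^{4m}}{4\delta^2}\Big\rceil,\qquad A=\frac{W^{2m}}{\sqrt{8\delta}} .$$

*Both parts hold for arbitrary tensors $f_j$ with $\operatorname{rank}_{S_j}f_j\le W$, provided that the cuts $S_j$ separate every two layers.*

• **Size:** With the binary cuts, the exponent of $W$ falls from $d-1$ to $O(\log d)$. For constant width, the bounds in (ii) are polynomial in $d$ and $1/\delta$. There is no assumption on the individual weights, and no limit of large width.

• **Other architectures:** Only the ranks are used. The theorem therefore covers convolutional value networks with average pooling, with $W$ counting all the units of a layer. It also covers skip connections, provided that at most $W$ numbers cross each cut.

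• **Real products:** For real forms $a_l,b_l$, the function $\prod_l(a_l+tb_l)$ is a polynomial of degree at most $d$ in $t$. Interpolating its value at $t=\mathrm i$ shows that $\operatorname{Re}F$ is a sum of $(d+1)K$ real products. Their coefficients may be large.

Now let $(x,y)$ be a random example with $y$ real and $\mathbb Ey^2\le1$. Let $f^\star$ minimise the square loss over $\mathcal F$, that is, over all linear models on the neural path features. The excess risk of $f$ is $\mathcal E(f)=\mathbb E|f(x)-f^\star(x)|^2$.

**Corollary 5.1** (Risk). *Suppose that some layer-wise norm satisfies*
$$\|f\|^2\le\mathbb E|f(x)|^2\le\kappa\|f\|^2\qquad\text{for all }f\in\mathcal F .$$
*For independent layers with finite second moments, this holds with $\kappa=1$. If $f_1,\dots,f_m$ have width $W$ and separating orders, then some machine of the size in Theorem 5.1(i) satisfies*
$$\mathcal E(\operatorname{Re}F)\le\kappa\Big(\sum_{j=1}^m\mathcal E(f_j)+\delta\Big).$$

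**Corollary 5.2** (All Orders and Random Orders). *Fix a layer-wise norm and a real $f\in\mathcal F$ with $\|f\|\le1$.*

*(a) In the setting of Theorem 5.1, the same error bound is achieved in every order by a value network of width $2Kw$.*

*(b) Suppose that a value network $f_\pi$ of width $W$ is given for each order, and that $\|f-f_\pi\|^2$ has mean $\varepsilon$ over a uniformly random $\pi$. Put $m=\lceil2\log_2d\rceil$. Then some machine with $K,A\le(2mW/\delta)^{Cm}$ has $\|f-F\|^2\le2m\varepsilon+\delta$.*

## 6 EXAMPLES

**Setup:** We use the all-ones mode, with $x$ uniform on $\{\pm1\}^{(d-1)\times n}$. Unless stated otherwise, layer $l$ has the $2n$ gates $\mathbf 1\{\pm x_{l,i}>0\}$. The layers are then independent, and we use the $L^2$ norm. In every example $\mathbb Ef^2=1$.

**Proposition 6.1** (The Exponent).

*(a) Let $d=2^m$ with $m\ge4$. Some $f$ is computed exactly at width $W=2n$ in $m$ separating orders, while every machine with $\|f-F\|^2\le1/4$ has $K\ge\frac34(W/2)^m$.*

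*(b) Let $n=d-1$. Some $f$ is computed exactly at width $W=n2^{n+1}$ in every order, while every machine with $\|f-F\|^2\le1/4$ has*
$$A\ge\tfrac12\sqrt{n!}=W^{(1/2-o(1))\log_2d}.$$

By (b), the exponent $\log d$ in the kernel norm cannot be replaced by $o(\log d)$, even if all orders are tested.

**Proposition 6.2** (The Errors Add). *Let $d=2^m$ with $m\ge4$, and let $n=2$. There are $f$ and networks $f_1,\dots,f_m$ of width $4m$, with separating orders and $\|f-f_j\|^2=1/m$, such that every machine has*
$$\|f-F\|^2\ge1-mK\,2^{-\lfloor d/(4m)\rfloor}.$$

**Proposition 6.3** (The Hypotheses).

*(a) Let $d$ be odd, and give all layers the same gates. For suitable gates, some $f$ is computed on the data at width $32$ in every order, while every machine has $\mathbb E|f(x)-F(x)|^2\ge1-K2^{-(d-1)}$.*

*(b) Let $n=2$. Some $f$ is computed at width $8$ in every order, while every machine built from real linear forms with $\|f-F\|^2\le1/4$ has $A\ge2^{d/2-2}$.*

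Part (a) shows a second way to pass the permutation experiment: the layers may repeat one another's information. Some hypothesis like that of Corollary 5.1 is therefore necessary.

## 7 RELATED AND FUTURE WORK

The product form of the NPK and the permutation experiment are from DLCKL; see also Lakshminarayanan et al. (2022). For a single order, exponential gaps between deep tensor models and sums of products are known (Cohen et al., 2016; Khrulkov et al., 2018).

The closest result is that of Florido-Llinàs et al. (2024), who study matrix product states with small bond dimension in every ordering. They obtain product structure under translation invariance, or under injectivity and related assumptions. Within those classes their conclusions are stronger than ours. Theorem 5.1 needs no such structure and uses only logarithmically many cuts. We know of no earlier general bound with exponent $o(d)$.

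The exact analogue appears in algebraic complexity, where Ramya and Tengse (2022) compare read-once branching programs that work in every order with commutative and diagonal ones. Our approximation theorem does not settle their questions. The product test (Harrow and Montanaro, 2013; Beckey et al., 2026) relates cuts to the overlap with a single product state, whereas we approximate the whole tensor.

The proofs borrow several tools. The auxiliary norm in Appendix A.1 comes from the operator Hilbert space of Pisier (1996), and the factorisation there is a rescaling of the canonical form of Vidal (2003). Pairing a tensor with its conjugate goes back to Hayden and Winter (2008). Removing factors from a long product is in the spirit of the cavity method (Aizenman et al., 2003). Lemma 4.3 uses Maurey's sampling argument (Pisier, 1981), and Proposition 6.3(a) uses the rank method of Nisan and Wigderson (1997). Three questions remain.

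1. *Dependent gates:* The gates of a trained ReLU network need not have small $\kappa$. Our bounds also improve on $W^{d-1}$ only at depths well above that of the permutation experiments in DLCKL. It would be useful to repeat those experiments at large depth, comparing the networks in the shuffled norm.

2. *Exact representation:* Does Theorem 5.1(ii) hold with zero error and $K=W^{O(\log d)}$?

3. *Algorithms:* Can the machine be computed from the $m$ networks in quasi-polynomial time?

## 8 CONCLUSION

Composite kernels were known to be indifferent to the order of the gates. We proved a finite-width converse. If a function of the masks is well approximated in a layer-wise norm by narrow networks in logarithmically many separating orders, then it is close to a composite kernel machine of quasi-polynomial size. For independent layers, the same holds for excess risk. In that setting, a network that is far from every such machine must lose accuracy in at least one of the $\lceil\log_2d\rceil$ binary orders.

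## REFERENCES

M. Aizenman, R. Sims and S. Starr. Extended variational principle for the Sherrington–Kirkpatrick spin-glass model. *Phys. Rev. B*, 2003.

S. Arora, S. Du, W. Hu, Z. Li, R. Salakhutdinov and R. Wang. On exact computation with an infinitely wide neural net. *NeurIPS*, 2019.

F. Bach, G. Lanckriet and M. Jordan. Multiple kernel learning, conic duality, and the SMO algorithm. *ICML*, 2004.

J. Beckey, F. G. Jeronimo and P. Wu. An optimal analysis of the product test. arXiv:2607.21477, 2026.

N. Cohen, O. Sharir and A. Shashua. On the expressive power of deep learning: a tensor analysis. *COLT*, 2016.

DLCKL. Deep learning is composite kernel learning. Manuscript.

M. Florido-Llinàs, Á. Alhambra, R. Trivedi, N. Schuch, D. Pérez-García and J. I. Cirac. The product structure of MPS-under-permutations. arXiv:2410.19541, 2024.

A. Harrow and A. Montanaro. Testing product states, quantum Merlin-Arthur games and tensor optimization. *J. ACM*, 2013.

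P. Hayden and A. Winter. Counterexamples to the maximal $p$-norm multiplicativity conjecture for all $p>1$. *Comm. Math. Phys.*, 2008.

A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. *NeurIPS*, 2018.

V. Khrulkov, A. Novikov and I. Oseledets. Expressive power of recurrent neural networks. *ICLR*, 2018.

C. Lakshminarayanan and A. V. Singh. Neural path features and neural path kernel: understanding the role of gates in deep learning. arXiv:2006.10529, 2020.

C. Lakshminarayanan, A. V. Singh and A. Rajkumar. Explicitising the implicit interpretability of deep neural networks via duality. arXiv:2203.16455, 2022.

N. Nisan and A. Wigderson. Lower bounds on arithmetic circuits via partial derivatives. *Comput. Complexity*, 1997.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

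G. Pisier. The operator Hilbert space OH, complex interpolation and tensor norms. *Mem. AMS*, 1996.

C. Ramya and A. Tengse. On finer separations between subclasses of read-once oblivious ABPs. *STACS*, 2022.

G. Vidal. Efficient classical simulation of slightly entangled quantum computations. *Phys. Rev. Lett.*, 2003.

R. Werner and A. Holevo. Counterexample to an additivity conjecture for output purity of quantum channels. *J. Math. Phys.*, 2002.

## A PROOFS

### A.1 PROOF OF LEMMA 4.1

A bar denotes entrywise conjugation. Both $N$ and $\|\cdot\|_{\rm inj}$ are invariant under conjugation and under reordering of Kronecker factors. Viewing each $M_l$ as a vector of norm at most one gives
$$N(T)^2\le\|T\boxtimes\bar T\|_{\rm inj}.\tag{1}$$

**Step 1: An auxiliary norm.** Call a finite family $(B_i)$ of matrices of the same shape *admissible* if $\Phi(Y)=\sum_iB_iYB_i^*$ is a contraction for the Frobenius norm. Then $(B_i^*)$ and $(\bar B_i)$ are also admissible. Applying $\Phi$ to rank-one projections shows that $\|B_i\|_{\rm op}\le1$.

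Given one admissible family for each party, indexed by its basis, put
$$B[T]=\sum_{i_1,\dots,i_b}T_{i_1\dots i_b}\,B_{1,i_1}\otimes\dots\otimes B_{b,i_b},\qquad c(T)=\sup_B\|B[T]\|_{\rm op}.$$
The supremum runs over matrices of all sizes. It is at most $\sum|T_{i_1\dots i_b}|$, and $1\times1$ families show that it is at least $\|T\|_{\rm inj}$. Thus $c$ is a norm, and $c(\bar T)=c(T)$.

Suppose that all the matrices are columns. The Gram matrix $M_l$ of the $l$-th family has $\|M_l\|_F=\|\sum_iB_{l,i}B_{l,i}^*\|_F\le1$. Hence
$$\|B[T]\|^2=\langle T,(\textstyle\bigotimes_lM_l)T\rangle\le N(T)^2 .$$
Taking adjoints gives the same bound when all the matrices are rows.

**Step 2: Factorisation.** We claim that every unit vector $\psi$ with indices $i_0,\dots,i_s$ can be written as $\psi(i_0,\dots,i_s)=B^0_{i_0}\cdots B^s_{i_s}$ with admissible families, the first consisting of rows and the last of columns.

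Successive singular value decompositions give $\psi(i_0,\dots,i_s)=A^0_{i_0}\cdots A^s_{i_s}$ with $\sum_i(A^j_i)^*A^j_i=I$ and minimal inner dimensions. Define $\Lambda_s=1$ and $\Lambda_{j-1}=\sum_iA_i^j\Lambda_j(A_i^j)^*$. Then $\Lambda_j$ is the reduced density matrix of the indices $i_0,\dots,i_j$, restricted to its support. So it is positive definite, and $\Lambda_{-1}=1$.

Put $B^j_i=\Lambda_{j-1}^{-1/4}A^j_i\Lambda_j^{1/4}$. The product is unchanged, and the map $\Phi$ of the $j$-th family satisfies
$$\Phi(\Lambda_j^{1/2})=\Lambda_{j-1}^{1/2},\qquad\Phi^*(\Lambda_{j-1}^{1/2})=\Lambda_j^{1/2}.$$
The positive map $\Phi^*\Phi$ fixes a positive definite matrix, so its powers are bounded. It is self-adjoint for the Frobenius inner product, so its norm is at most one. This proves the claim.

Apply the claim to the conjugates of unit vectors $\varphi_1,\dots,\varphi_b$. We obtain families, depending only on these vectors, such that for all tensors of the matching shapes
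$$\big\langle\textstyle\bigotimes_l\varphi_l,\;U\boxtimes T_1\boxtimes\dots\boxtimes T_n\boxtimes V\big\rangle=B^0[U]\,B^1[T_1]\cdots B^n[T_n]\,B^{n+1}[V].\tag{2}$$
By Step 1,
$$\|U\boxtimes T_1\boxtimes\dots\boxtimes T_n\boxtimes V\|_{\rm inj}\le N(U)\,c(T_1)\cdots c(T_n)\,N(V).\tag{3}$$
Combining (1) with (3) for $U\boxtimes T\boxtimes\bar T\boxtimes\bar U$ gives
$$N(U\boxtimes T)\le N(U)\,c(T).\tag{4}$$

It remains to prove $c\le N$. A norm is differentiable on a dense set. By continuity and scaling, we may assume that $c(T)=1$ and
$$c(T+S)=1+\operatorname{Re}\langle\gamma,S\rangle+o(\|S\|)\tag{5}$$
for some tensor $\gamma$. Complex homogeneity gives $\langle\gamma,T\rangle=1$. The norm $c$ is also differentiable at $\bar T$, with gradient $\bar\gamma$. We must show that $N(T)\ge1$.

**Step 3: Long products that nearly attain (3).** Let $\alpha_k=\|(T\boxtimes\bar T)^{\boxtimes k}\|_{\rm inj}$. For fixed admissible families, $\operatorname{tr}(B[T]B[T]^*)^k$ is the contraction of $(T\boxtimes\bar T)^{\boxtimes k}$ with a product of vectors $\chi_l$, whose entries are
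$$\operatorname{tr}(B_{l,i_1}B_{l,i_1'}^*\cdots B_{l,i_k}B_{l,i_k'}^*).$$
The number $\|\chi_l\|^2$ is the trace of the linear map $(\Phi_l\Phi_l^*)^k$, which is bounded uniformly in $k$. Hence $\|B[T]\|_{\rm op}^{2k}=O(\alpha_k)$. Since $c(T)=1$, it follows that $\liminf_k\alpha_k^{1/k}\ge1$.

For every $n\ge2$ there is therefore a $k\ge1$ with $\alpha_{k+n}\ge(1-1/n)\alpha_k$. Put
$$U=T^{\boxtimes k}/\sqrt{\alpha_k},\qquad V=\bar T^{\boxtimes(n-1)}\boxtimes\bar U,\qquad\mathbf T=U\boxtimes T^{\boxtimes n}\boxtimes\bar T\boxtimes V .$$
By (1) and (4), $N(U)\le1$ and $N(V)\le1$. By the choice of $k$ and by (3), the number $a=\|\mathbf T\|_{\rm inj}=\alpha_{k+n}/\alpha_k$ lies in $[1-1/n,1]$. Choose unit vectors $\varphi_l$ with $\langle\bigotimes_l\varphi_l,\mathbf T\rangle=a$, and factorise them as in (2). All limits below are taken as $n\to\infty$ with $T$ fixed.

**Step 4: Two factors decouple.** For $S'$ of the same shape as $T$ and $0\le j\le n$, put
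$$x_j(S')=B^{j+1}[T]\cdots B^n[T]\,B^{n+1}[S']\,B^{n+2}[V].$$
Then $\|x_j(S')\|\le c(S')$. The Hermitian forms $\|x_j(S')\|^2-\|x_{j-1}(S')\|^2$, $1\le j\le n$, are non-negative, and their sum is at most $c(S')^2$. One of them therefore has trace $O(1/n)$. Fix that $j$, and write $x=x_j$ and $X=B^j$. For every fixed $S'$,
$$\|x(S')\|^2-\|X[T]x(S')\|^2\to0 .$$

For $z=x(S')$ and small complex $t$, use $\|X[T+tS]z\|\le c(T+tS)\|z\|$ and (5) to obtain
$$2\operatorname{Re}\Big(t\big(\langle X[T]z,X[S]z\rangle-\langle\gamma,S\rangle\|z\|^2\big)\Big)\le\|z\|^2-\|X[T]z\|^2+o(|t|).$$
The term $o(|t|)$ is uniform in $n$. Choose the phase of $t$ to maximise the left side, let $n\to\infty$, and then let $|t|\to0$. This shows that the inner bracket tends to zero. Polarising in $S'$ gives
$$\langle X[T]x(\bar T),X[S]x(S')\rangle-\langle\gamma,S\rangle\langle x(\bar T),x(S')\rangle\to0 .\tag{6}$$

Let $Z(S,S')$ be the value of $\langle\bigotimes_l\varphi_l,\mathbf T\rangle$ after replacing the $j$-th of the $n$ copies of $T$ by $S$, and the displayed factor $\bar T$ by $S'$. By (2), $Z(S,S')=\langle y,X[S]x(S')\rangle$ for a vector $y$ with $\|y\|\le1$.

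Since $Z(T,\bar T)=a\to1$, we have $\|y-X[T]x(\bar T)\|\to0$. Applying (6) to both $S$ and $T$ gives
$$Z(S,S')-\langle\gamma,S\rangle Z(T,S')\to0 .$$
Every limit point of the linear functionals $Z(T,\cdot)$ is bounded by $c$ and equals one at $\bar T$. By differentiability at $\bar T$, it is $\langle\bar\gamma,\cdot\rangle$. Therefore
$$Z(S,S')\to\langle\gamma,S\rangle\langle\bar\gamma,S'\rangle .\tag{7}$$

**Step 5: Removing the two factors.** Let $\tau_l$ be the reduced density matrix of $\varphi_l$ on the two chosen factors. The $\varphi_l$ are exact maximisers, so contracting $\mathbf T$ with all of them except $\varphi_l$ gives $a\varphi_l$. For matrices $O,O'$ acting on party $l$, it follows that
$$a\operatorname{tr}\big(\tau_l(O\otimes O')\big)=Z(OT,O'\bar T).$$
Define $\rho_l$ by $\operatorname{tr}(\rho_lO)=\langle\gamma,OT\rangle$. By (7), $\tau_l\to\rho_l\otimes\bar\rho_l$. Taking $O'=I$ shows that $\rho_l$ is a limit of density matrices, so $\rho_l\succeq0$ and $\operatorname{tr}\rho_l=1$.

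Let $\mu_l=\sum_{i,i'}(M_l)_{ii'}\,e_i\otimes e_{i'}$ for matrices $M_l$. Let $\varphi_l'=(I\otimes\mu_l^*)\varphi_l$ be the contraction of $\varphi_l$ on the two chosen factors, so that $\|\varphi_l'\|^2=\langle\mu_l,\tau_l\mu_l\rangle$. Extend $Z$ linearly to the tensor product of its two arguments. By (3),
$$\big|Z(\textstyle\bigotimes_l\mu_l)\big|=\big|\big\langle\textstyle\bigotimes_l\varphi_l',\;U\boxtimes T^{\boxtimes(n-1)}\boxtimes V\big\rangle\big|\le\prod_l\langle\mu_l,\tau_l\mu_l\rangle^{1/2}.$$
In the limit this reads
$$\big|\langle\gamma,(\textstyle\bigotimes_lM_l)\gamma\rangle\big|\le\prod_l\big(\operatorname{tr}(M_l^*\rho_lM_l\rho_l)\big)^{1/2}.$$
Take $M_l=(\rho_l+\eta I)^{-1/2}$ with $\eta>0$. The right side is then at most one. By Cauchy–Schwarz,
$$1=|\langle\gamma,T\rangle|^2\le\big\langle T,\textstyle\bigotimes_l(\rho_l+\eta I)^{1/2}\,T\big\rangle .$$
Let $\eta\to0$. Since $\|\rho_l^{1/2}\|_F=1$, we obtain $N(T)\ge1$. ∎

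### A.2 PROOF OF LEMMA 4.2

On each side of the cut, take as parties the intersections of that side with the groups of $P$. An empty intersection carries the space $\mathbb C$. We write $N$ and $N^*$ for the norms on either side. For $\xi$ on the side $S$ and $\zeta$ on the other side, Lemma 4.1 gives
$$N_P(\xi\otimes\zeta)\le N(\xi)N(\zeta).\tag{8}$$

**(a)** We first check that $N^*_{P'}(x\otimes y)\le N^*(x)N^*(y)$. Given $X$, let $z=(x^*\otimes I)X$. Let $M$ be a product operator as in Definition 4.1 and $e$ a unit vector, both on the second side. Then
$$|\langle e,M^{1/2}z\rangle|\le N^*(x)\,N\big((I\otimes e^*M^{1/2})X\big)\le N^*(x)N_{P'}(X).$$
So $N(z)\le N^*(x)N_{P'}(X)$, and $|\langle x\otimes y,X\rangle|=|\langle y,z\rangle|\le N^*(x)N^*(y)N_{P'}(X)$, as required.

By Auerbach's lemma and Hahn–Banach, the column space of $T$ has a basis $(x_a)$ with $N^*(x_a)=1$, and biorthogonal vectors $\xi_a$ with $N(\xi_a)=1$. Write $T=\sum_ax_a\otimes y_a$, with at most $W$ terms. By (8),
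$$|\langle\zeta,y_a\rangle|=|\langle\xi_a\otimes\zeta,T\rangle|\le N(\zeta)N_P^*(T).$$
Thus $N^*(y_a)\le N_P^*(T)$. Summing over $a$ proves (a).

**(b)** Take a singular value decomposition $Y=\sum_as_ax_a\otimes y_a$ with at most $W$ terms, so that $\sum_as_a\le\sqrt W$. Let $\Pi$ be the projection onto the span of the $x_a$. For $s\ge0$ define
$$r_k(s)=\frac1{1+4^ks}\quad(0\le k\le q),\qquad r_{-1}=1,\qquad r_{q+1}=0 .$$

Let $\sigma$ minimise $\sum_{k=0}^q\operatorname{tr}(\Pi\,r_k(\sigma))$ over the compact convex set $\mathcal M$ of the side $S$. The gradient at $\sigma$ is $-\Omega$, where $\Omega=\sum_{k=0}^q4^kr_k(\sigma)\Pi r_k(\sigma)$. By first-order optimality, every $\tilde\sigma\in\mathcal M$ satisfies
$$\operatorname{tr}(\tilde\sigma\Omega)\le\operatorname{tr}(\sigma\Omega)\le(q+1)W/4=:\beta^2 ,$$
where we used $4^ks\,r_k(s)^2\le1/4$. Consequently
$$N(r_k(\sigma)x_a)\le2^{-k}\beta\qquad(-1\le k\le q+1).\tag{9}$$
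The cases $k=-1$ and $k=q+1$ hold because $N(x_a)\le1\le2\beta$ and $r_{q+1}=0$. Choose $\sigma'$ in the same way on the other side, so that (9) also holds for $\sigma'$ and $y_a$.

Define
$$h(s,t)=\sum_{k=-1}^{q}\big(r_k(s)-r_{k+1}(s)\big)\,r_{q-1-k}(t).$$
The differences $r_k-r_{k+1}$ are non-negative and sum to one, so $0\le h\le1$. Put
$$\Gamma=h(\sigma\otimes I,I\otimes\sigma'),\qquad Q=\Gamma Y,\qquad Y'=Y-Q .$$

*The discarded part.* By (8) and (9),
$$N_P(Q)\le\sum_as_a\sum_{k=-1}^q\big(\tfrac32\,2^{-k}\beta\big)\big(2^{k+1-q}\beta\big)\le(q+2)^2W^{3/2}2^{-q}.\tag{10}$$

*The retained part.* For $0\le k\le q$ we have $1-r_k(s)\le2^k\sqrt s$. Therefore
$$0\le1-h(s,t)\le\sum_{k=-1}^{q-1}\big(1-r_{k+1}(s)\big)\big(1-r_{q-1-k}(t)\big)\le(q+1)2^q\sqrt{st}.$$
So $Y'=(\sigma\otimes\sigma')^{1/2}V$ for some $V$ with $\|V\|\le(q+1)2^q$. Since $\sigma\otimes\sigma'\in\mathcal M_{P'}$, we have $|\langle X,Y'\rangle|\le N_{P'}(X)\|V\|$ for all $X$. This is the bound on $N^*_{P'}(Y')$.

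*The error.* As $0\preceq\Gamma\preceq I$, we have $\langle Y,Q\rangle\ge\|Q\|^2$. Hence
$$\begin{aligned}\|T-Y'\|^2&=\|T-Y\|^2+2\operatorname{Re}\langle T-T',Q\rangle+2\operatorname{Re}\langle T',Q\rangle-2\langle Y,Q\rangle+\|Q\|^2\\&\le\|T-Y\|^2+\big(2\|T-T'\|\|Q\|-\|Q\|^2\big)+2N_P^*(T')N_P(Q).\end{aligned}$$
The bracket is at most $\|T-T'\|^2$, and (10) completes the proof. ∎

### A.3 PROOF OF LEMMA 4.3

Let $M_l\succeq0$ with $\|M_l\|_F\le1$. In the product of their eigenbases, every coefficient of $X$ has modulus at most $\|X\|_{\rm inj}$. So $\|(\bigotimes_lM_l)X\|\le\|X\|_{\rm inj}$, and therefore $N(X)^2\le\|X\|\,\|X\|_{\rm inj}$.

Let $T''$ be the nearest point to $T'$ in $A$ times the convex hull of the product units, and put $X=T'-T''$. Optimality gives $\operatorname{Re}\langle X,T''\rangle=A\|X\|_{\rm inj}$. Thus
$$\|X\|^2+A\|X\|_{\rm inj}=\operatorname{Re}\langle X,T'\rangle\le R\sqrt{\|X\|\,\|X\|_{\rm inj}}\le A\|X\|_{\rm inj}+\frac{R^2}{4A}\|X\| ,$$
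so $\|X\|\le R^2/(4A)$.

Write $T''=A\,\mathbb EU$ for a random product unit $U$. Let $F$ be $A$ times the average of $K$ independent copies of $U$. Then $\mathbb E\|T-F\|^2\le\|T-T''\|^2+A^2/K$, and some outcome satisfies the stated bound. ∎

### A.4 PROOFS OF THEOREM 5.1 AND ITS COROLLARIES

By Proposition 3.1, $\operatorname{rank}_{S_j}f_j\le W$. Let $P_0$ have a single group, and obtain $P_j$ by splitting $P_{j-1}$ along $S_j$. The non-empty groups of $P_m$ are the single layers.

**Part (ii).** Applying Lemma 4.2(a) $m$ times gives $N^*_{P_m}(f)\le W^m$. Apply Lemma 4.3 with $T=T'=f$. For the stated $K$ and $A$, each of its two terms is at most $\delta/2$.

**Part (i).** Let $\epsilon=\sum_j\|f-f_j\|^2$. If $\epsilon\ge1$, take $F=0$. Otherwise let $p$ be the least positive integer with
$$2m(mp+2)^3W^{3/2}2^{-p}\le\delta/3 .$$
Since $(mp+2)^3=O(m^32^{p/2})$, we have $2^p\le(2mW/\delta)^{O(1)}$.

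We construct tensors $T_j$ with $N^*_{P_j}(T_j)\le(jp+1)2^{jp}$, starting from $T_0=f$. Let $Y_j$ be the singular value truncation of $f$ to rank $W$ across $S_j$. Then $\|Y_j\|\le1$ and $\|f-Y_j\|\le\|f-f_j\|$. Apply Lemma 4.2(b) with $Y=Y_j$, $q=jp$, $T=f$ and $T'=T_{j-1}$, and let $T_j=Y'$. This gives the required norm bound and
$$\|f-T_j\|^2\le\|f-T_{j-1}\|^2+\|f-f_j\|^2+2(mp+2)^3W^{3/2}2^{-p}.$$
Hence $\|f-T_m\|^2\le\epsilon+\delta/3\le4/3$ and $N^*_{P_m}(T_m)\le R:=4^{mp}$.

Apply Lemma 4.3 with $A=3R^2/\delta$ and $K=\lceil3A^2/\delta\rceil$. We obtain
$$\|f-F\|^2\le\big(\|f-T_m\|+\delta/12\big)^2+\delta/3\le\epsilon+\delta ,$$
and both $K$ and $A$ are at most $(2mW/\delta)^{O(m)}$. ∎

**Corollary 5.1.** The function $f^\star$ is real, and $\|f^\star\|^2\le\mathbb E|f^\star(x)|^2\le1$. Apply Theorem 5.1(i) to it. Then use $\|f^\star-f_j\|^2\le\mathcal E(f_j)$ and $\mathcal E(\operatorname{Re}F)\le\kappa\|f^\star-F\|^2$. ∎

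**Corollary 5.2.** Part (a) follows from Proposition 3.3, since $\|f-\operatorname{Re}F\|\le\|f-F\|$.

For (b), draw $m$ independent uniform orders, and cut each after an independent $\mathrm{Binomial}(d-1,1/2)$ number of layers. Each cut consists of layer $0$ and a uniform subset of the others, so it separates a given pair with probability $1/2$. The cuts fail to separate all pairs with probability at most $\binom d22^{-m}<1/2$. By Markov's inequality, the squared errors sum to at most $2m\varepsilon$ with probability at least $1/2$. Some outcome has both properties, and Theorem 5.1(i) applies to it. ∎

### A.5 PROOFS FOR SECTION 6

The linear forms of layer $l\ge1$ have the orthonormal basis $1,x_{l,1},\dots,x_{l,n}$. For two layers, define the *pair function* $n^{-1/2}\sum_ix_{l,i}x_{l',i}$. If the two layers are adjacent in the order, a scalar can be multiplied by this function at width $2n$. A scalar can also pass unchanged through any layer on two units with complementary gates.

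Let $E$ be a product of $s$ pair functions on disjoint pairs. Across a cut that splits every pair, $E$ has $n^s$ equal singular values, while a machine has rank at most $K$. Hence
$$|\langle E,F\rangle|^2\le Kn^{-s}\|F\|^2,\qquad\|E-F\|^2\ge1-Kn^{-s}.\tag{11}$$
Taking consecutive pairs shows that, with one order alone, $K$ can be exponential in $d$.

For $d=2^m$, say that a pair has *direction* $j$ if its two labels differ only in the $j$-th binary digit. Let $t=\lfloor d/(4m)\rfloor\ge1$. We can choose $t$ pairs in each direction, all disjoint and avoiding layer $0$. Indeed, each direction has $d/2$ disjoint pairs, and fewer than $2tm\le d/2$ of them are blocked at any stage of a greedy choice. A pair of direction $j$ is split by the binary cut $S_j$ and by no other.

**Proposition 6.1(a).** Keep one pair in each direction, and let $f$ be the product of their pair functions. There is an order exposing $S_j$ in which all these pairs are adjacent, with the pair of direction $j$ placed across the cut. Now apply (11) with $s=m$.

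**Proposition 6.1(b).** Let $f=\det(x)/\sqrt{n!}$. In any order, Laplace expansion stores at most $2^n$ minors of the rows read so far. Copying each onto $2n$ gates gives the stated width. By Hadamard's inequality, $|\langle f,U\rangle|\le1/\sqrt{n!}$ for every product unit. If $\|f-F\|\le1/2$, then $1/2\le|\langle f,F\rangle|\le A/\sqrt{n!}$.

**Proposition 6.2.** Let $E_j$ be the product of the $t$ pair functions of direction $j$. These functions are orthonormal. Put $f=m^{-1/2}\sum_jE_j$ and $f_j=f-m^{-1/2}E_j$. Choose an order exposing $S_j$ in which all the chosen pairs of the other directions are adjacent. Computing the terms of $f_j$ in parallel takes width at most $4m$. By (11), $|\langle f,F\rangle|^2\le mK2^{-t}\|F\|^2$, which gives the claim.

**Proposition 6.3(a).** Let $d-1=2s$ and $n=16$, and give every layer the gates of all the rows of $x$. Let $f$ be the product of the pair functions of rows $(1,2),\dots,(2s-1,2s)$. Since the layers are identical, width $32$ suffices in every order.

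A product unit is now a product of $2s$ affine functions of $x$. Project orthogonally onto the monomials that contain exactly one variable from each row, and separate odd rows from even rows. A projected product unit has rank at most $\binom{2s}s\le4^s$, with one term for each choice of the factors that supply the odd rows. The function $f$ is unchanged by the projection and has $16^s$ equal singular values. The squared error is therefore at least $1-K4^s/16^s=1-K2^{-(d-1)}$.

**Proposition 6.3(b).** Let $f=2^{1-d/2}\operatorname{Re}\prod_{l=1}^{d-1}(x_{l,1}+\mathrm i\,x_{l,2})$. It has norm one, and Proposition 3.3 gives width $8$ in every order. For a product unit with real forms,
$$\langle f,U\rangle=\pm2^{1-d/2}\operatorname{Re}\prod_l(a_l+\mathrm i\,b_l),\qquad a_l^2+b_l^2\le1 ,$$
where $a_l,b_l$ are the coefficients of $x_{l,1},x_{l,2}$ in $u_l$. Thus $1/2\le|\langle f,F\rangle|\le2^{1-d/2}A$. ∎
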